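# Phase-Bounded Synthesis of Reciprocal $N$-Port Networks from One-Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connections of $n$-port networks preserve phase bounds. This paper studies the converse for stable, lumped, reciprocal networks with sectorial impedance matrices. We prove that for every $n$ and $\theta<\pi/2$ there is a $\theta'<\pi/2$ with the following property: every such $n$-port with phases in $[-\theta,\theta]$ at all frequencies is exactly a connection, through ideal transformers, of finitely many lumped one-ports with phases in $[-\theta',\theta']$. The one-ports may have any order, and $\theta'$ is independent of the order and the gain of the $n$-port. It cannot be independent of $n$: necessarily $\tan\theta'\ge c\sqrt n\sin\theta$ for an absolute constant $c>0$. Thus, as the number of ports grows, some networks of arbitrarily small phase require one-ports whose phases come arbitrarily close to $\pm\pi/2$. The synthesis theorem extends to sectors whose center varies continuously with frequency and vanishes at zero and infinity.

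## I. Introduction

The port description of physical networks is most useful when a property can be passed in both directions between a network and its parts. Passivity is the model case. Every connection of passive components is passive. Conversely, by Brune's theorem and its multiport extensions, every symmetric rational positive real matrix is the impedance of a network of passive *one-ports* and ideal transformers [5], [6].

The matrix phases of [2], [3] refine passivity by confining the frequency response to a sector. Chen, Chen, Chen, and Qiu [1] established the first direction for this refinement: all connections in the sense of Anderson, Duffin, and Trapp [4] preserve phase bounds. The second direction raises a question: *Is every phase-bounded reciprocal $n$-port a connection of phase-bounded one-ports?*

At a single frequency the answer is yes, by the sectorial decomposition. The difficulty is that one fixed connection must work at all frequencies. Classical synthesis uses inductors and capacitors, whose phases are $\pm\pi/2$, and so discards the phase bound. Darlington's predistortion [7] permits slightly lossy elements, but the permissible loss can vanish as the order grows (Section VII). Other converse results address different questions, such as the necessity of phase conditions for robust stability [8] and realizability at one frequency [9]. We know of no earlier synthesis theorem that retains a phase margin uniformly in the order.

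We prove such a theorem, with a margin depending only on the number of ports and the given phase bound. We also prove that the margin must vanish as the number of ports grows. Together, these results show that components with a fixed phase bound below $\pi/2$ and a fixed number of ports cannot generate all reciprocal networks of small phase.

The proofs use several earlier ideas:

- The reduction to an operator inequality follows Agler's realization method and its version for test functions [10], [11]. Gyrators are removed by a known doubling argument; compare [12].
- Lemma 1 averages quadratic forms built from outer functions. Such forms occur in the theory of logmodular algebras [15], [16].
- Lemma 2 uses an analytic family in the manner of Kato [17].
- Lemma 3 draws on the Brownian approach of Varopoulos [18] and the weights of Coifman and Rochberg [19].
- The lower bound adapts the mechanism of Pisier's solution of the Halmos similarity problem [13], [14].

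Sections II and III fix the setting. Section IV states the synthesis theorem, and Section V its limitation. Section VI treats moving sectors, Section VII gives an example, and Section VIII concludes. The longer proofs are in the appendices.

## II. Preliminaries: Phases of a Symmetric Matrix

For a matrix or Hilbert space operator $X$, let $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/(2j)$. Inequalities between Hermitian operators refer to the semidefinite order. If $X=X^\top$, these are the entrywise real and imaginary parts.

Let $0<\theta<\pi/2$. A complex symmetric matrix $X$ is *sectorial with phases in $[-\theta,\theta]$* if

$$R:=\operatorname{Re}X>0,\qquad \pm\operatorname{Im}X\le(\tan\theta)R.$$

Writing $X=R^{1/2}(I+jS)R^{1/2}$, the phases are the arctangents of the eigenvalues of $S$. This expression shows that $X^{-1}$ obeys the same phase bound and that

$$|\det X|\ge\det R,\qquad \operatorname{Re}X^{-1}\ge(\cos^2\theta)R^{-1},\qquad \|R^{1/2}X^{-1}R^{1/2}\|\le1. \tag{1}$$

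## III. $N$-Port Networks and Their Connections

### A. Phase-Bounded Networks

We use the variable $\xi=(1-s)/(1+s)$, which maps the right half-plane onto the unit disc $\mathbb D$. An analytic function is *real* if $f(\bar\xi)=\overline{f(\xi)}$. Let $\mathcal A$ be the algebra of real rational functions without poles in $\overline{\mathbb D}$, that is, the proper stable transfer functions.

**Definition III.1.** The class $\mathscr S_n(\theta)$ consists of the symmetric $Z\in\mathcal A^{n\times n}$ that are sectorial with phases in $[-\theta,\theta]$ on the unit circle.

By the Poisson formula, the phase bound holds throughout $\overline{\mathbb D}$. Members of $\mathscr S_1(\theta)$ are one-ports.

### B. Connections

A general connection confines the port and component currents to a real subspace, and the voltages to its orthogonal complement with respect to power. Physically, it is a network of ideal transformers. As in [1], [4], a connection of components $Z_1,\dots,Z_m$ has impedance

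$$Z=K_1DK_1^\top-K_1DK_2^\top(K_2DK_2^\top)^{-1}K_2DK_1^\top, \tag{2}$$

where $D=\operatorname{diag}(Z_1,\dots,Z_m)$, the matrices $K_1,K_2$ are real and constant, and $K_2$ has full row rank or is absent.

The component currents per unit port current are

$$H=K_1^\top-K_2^\top(K_2DK_2^\top)^{-1}K_2DK_1^\top.$$

For phase-bounded components, the entries of $H$ lie in $\mathcal A$. Since $K_2DH=0$ and $K_1DH=Z$, we have Tellegen's identity

$$Z(\xi)=H(\zeta)^\top D(\xi)H(\xi)\qquad\text{for all }\xi,\zeta. \tag{3}$$

A connection of one-ports is always symmetric, so reciprocity is a necessary assumption in what follows.

## IV. Synthesis of Networks

Very small phases can be handled by an explicit formula, which gives the following result.

**Proposition IV.1.** *If $(n+1)\theta<\theta'<\pi/2$, then every $Z\in\mathscr S_n(\theta)$ is a connection of finitely many one-ports in $\mathscr S_1(\theta')$.*

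This says nothing once $\theta\ge\pi/(2n+2)$. The main theorem covers all angles.

**Theorem IV.1.** *For every $n\ge1$ and $0<\theta<\pi/2$, there is a $\theta'=\theta'(n,\theta)<\pi/2$ such that every $Z\in\mathscr S_n(\theta)$ is a connection of finitely many one-ports in $\mathscr S_1(\theta')$.*

The realization is exact. No bound is imposed on the order of $Z$, its variation in gain, or its condition number at any frequency.

Both results are proved in Appendix D by means of an operator test.

**Definition IV.1.** A bounded operator $T$ on a complex Hilbert space is *$\theta'$-admissible* if its spectrum lies in $\mathbb D$ and $\operatorname{Re}z(T)\ge0$ for every real analytic function $z$ on $\mathbb D$ with values in the sector $|\arg z|\le\theta'$.

For a matrix function $Z$, write $Z(T)=[Z_{ik}(T)]$.

**Proposition IV.2.** *Let $Z\in\mathscr S_n(\theta)$ and $0<\theta'<\pi/2$. Suppose there is a $c>0$ such that $\operatorname{Re}Z(T)\ge cI$ for all $\theta'$-admissible $T$. Then $Z$ is a connection of finitely many one-ports in $\mathscr S_1(\theta')$.*

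The proof is in Appendix A. To verify the test, we first treat matrix functions of bounded gain, and then those dominated by a single phase-bounded one-port (Appendix B). A general $Z$ is split into pieces of the second kind, each in its own constant coordinate frame (Appendices C and D).

**Remark IV.1.** Theorem IV.1 is an existence result. Its proof gives no practical value of $\theta'$ and no bound on the number or orders of the one-ports. ∎

## V. Limits of Synthesis

For passive networks, the same class of one-ports serves every $n$. This fails for every smaller sector.

**Theorem V.1.** *There is an absolute constant $c>0$ with the following property. For every $n$ and $0<\theta<\pi/2$, there is a $Z\in\mathscr S_n(\theta)$ with $\|Z-I\|_\infty\le\sin\theta$ that is not a connection of one-ports in $\mathscr S_1(\theta')$ unless*

$$\tan\theta'\ge c\sqrt n\,\sin\theta. \tag{4}$$

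*The same condition is necessary for $Z$ to be a locally uniform limit in $\mathbb D$ of such connections.*

The proof is in Appendix E. Small multiports do not remove the obstruction.

**Corollary V.1.** *Fix $k\ge1$ and $\theta,\theta_0\in(0,\pi/2)$. For all sufficiently large $n$, some $Z\in\mathscr S_n(\theta)$ is not a connection of components in $\bigcup_{l\le k}\mathscr S_l(\theta_0)$.*

*Proof.* By Theorem IV.1, all these components are connections of one-ports in a single class $\mathscr S_1(\theta')$. Substituting their identities (3) into that of $Z$ gives an identity (3) with one-ports alone. Appendix E uses only this identity, so (4) follows for the network of Theorem V.1. It fails for large $n$. ∎

**Remark V.1.** The criterion of [1] certifies a network by checking the phases of its components. The corollary limits what such checks can certify. Some networks with phases below $1^\circ$ admit no decomposition into reciprocal ten-ports with phases below $89^\circ$. ∎

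## VI. Extensions: Frequency-Dependent Sectors

**Corollary VI.1.** *For every $n$ and $0<\theta<\pi/2$, there is a $\theta''<\pi/2$ with the following property. Let $\varphi(\omega)$ be continuous and odd, with $\varphi(\pm\infty)=0$. Let $Z$ be a proper, stable, real rational, symmetric $n\times n$ impedance that is sectorial with phases in $[\varphi(\omega)-\theta,\varphi(\omega)+\theta]$ for all $\omega\in[0,\infty]$. Then $Z$ is a connection of finitely many proper, stable, real rational one-ports with phases in $[\varphi(\omega)-\theta'',\varphi(\omega)+\theta'']$.*

*Proof.* Fix $\theta_1\in(\theta,\pi/2)$, put $\theta'=\theta'(n,\theta_1)$, and take $0<\varepsilon<\min\{\theta_1-\theta,\pi/2-\theta'\}$.

On the unit circle, $\varphi$ is uniformly approximated by imaginary parts of real polynomials $q$. Approximating $e^q$ by a Taylor polynomial gives an invertible $w\in\mathcal A$ with $|\arg w-\varphi|<\varepsilon$. Then $Z/w\in\mathscr S_n(\theta_1)$. Realize $Z/w$ by Theorem IV.1 and multiply every one-port by $w$. By (2), the result is $Z$, and we may take $\theta''=\theta'+\varepsilon$. ∎

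## VII. Illustrative Example

For $m\ge1$, consider

$$Z=I+\frac14\begin{bmatrix}\xi^m&\xi^{2m}\\ \xi^{2m}&-\xi^m\end{bmatrix}.$$

Since $\|Z-I\|_\infty\le1/2$, its phases lie within $\pm30^\circ$.

Uniform predistortion uses resistors and the lossy reactances $[(1+\rho\xi)/(1-\rho\xi)]^{\pm1}$, whose largest phase is $2\arctan\rho$. These elements have positive real part for $|\xi|<1/\rho$, so every connection of them has nonnegative real part there. Applied to $Z_{11}$, this gives $\rho\ge4^{-1/m}$. The element phases therefore approach $90^\circ$ as $m$ grows.

In contrast, put $\alpha_k=2\pi k/3$ and $u_k=[\cos(\alpha_k/2),\ \sin(\alpha_k/2)]^\top$. Then

$$Z=\sum_{k=0}^2z_ku_ku_k^\top,\qquad z_k=\frac23\Big(1+\frac{\xi^m\cos\alpha_k+\xi^{2m}\sin\alpha_k}{2}\Big).$$

These three one-ports have phases at most $\arcsin((1+\sqrt3)/4)<44^\circ$ in absolute value, for every $m$. The formula relies on $Z$ being close to $I$. Theorem IV.1 shows that a margin independent of the order persists without that assumption.

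## VIII. Conclusion

For a fixed number of ports, phase preservation has a converse: stable lumped reciprocal networks with a phase bound below $\pi/2$ are built from one-ports with a common phase bound below $\pi/2$. No such converse holds uniformly in the number of ports. The least possible $\tan\theta'$ grows at least like $\sqrt n$. Its exact growth is not determined here.

## Appendix A

*Proof of Proposition IV.2.*

**Step 1: A kernel identity.** For a row $h\in\mathcal A^{1\times n}$, let $[h]$ be the kernel $h(\zeta)^\top h(\xi)$. Let $\mathcal V$ be the real span of these kernels. Let $\mathcal C\subset\mathcal V$ be the convex cone generated by

$$(z(\xi)+z(\zeta))[h],\qquad z\in\mathscr S_1(\theta').$$

We claim that $K_Z:=Z(\xi)+Z(\zeta)$ belongs to $\mathcal C$.

Clearly $[h]\in\mathcal C$. If $f\in\mathcal A$ and $\|f\|_\infty\le\tan(\theta'/2)$, then $z=(1+f)/(1-f)$ lies in $\mathscr S_1(\theta')$. Using the row $(1-f)h$ gives

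$$[h]-[fh]\in\mathcal C. \tag{5}$$

Consider the rows $h$ such that $\lambda I-[h]\in\mathcal C$ for some $\lambda>0$. They include the constant rows. They form a vector space by the parallelogram identity, and they are closed under multiplication by $\mathcal A$ by (5). Hence all rows have this property, and $I$ is an algebraic interior point of $\mathcal C$.

If $K_Z\notin\mathcal C$, separation gives a linear functional $\ell$ with

$$\ell\ge0\ \text{on }\mathcal C,\qquad \ell(I)=1,\qquad \ell(K_Z)\le0.$$

Give the rows the seminorm $\|h\|^2=\ell([h])$. Factor out null vectors, complete, and complexify. By (5), multiplication by $\xi$ defines a power-bounded operator $T_0$. For $f\in\mathcal A$, the operator $f(T_0)$ is multiplication by $f$. In particular, $\operatorname{Re}z(T_0)\ge0$ for $z\in\mathscr S_1(\theta')$.

For $0<r<1$, the operator $rT_0$ is $\theta'$-admissible. Indeed, if $z$ is as in Definition IV.1 and $\varepsilon>0$, the Taylor polynomials of $z(r\xi)+\varepsilon$ eventually lie in $\mathscr S_1(\theta')$. Letting $r\to1$ in the hypothesis gives $\operatorname{Re}Z(T_0)\ge cI$. Testing on the vector whose components are the coordinate rows gives $\ell(K_Z)\ge2c$, a contradiction.

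Thus, for a finite diagonal matrix $D$ of one-ports in $\mathscr S_1(\theta')$ and a matrix $H$ over $\mathcal A$,

$$Z(\xi)+Z(\zeta)=H(\zeta)^\top(D(\xi)+D(\zeta))H(\xi). \tag{6}$$

**Step 2: A lossless junction.** Put

$$S=(Z-I)(Z+I)^{-1},\quad \Delta=(D-I)(D+I)^{-1},\quad G=(D+I)H(Z+I)^{-1}.$$

By (6), the assignment

$$(u,\ \Delta(\xi)G(\xi)u)\longmapsto(S(\xi)u,\ G(\xi)u),\qquad u\in\mathbb R^n,\ -1<\xi<1,$$

preserves inner products. It extends to a real orthogonal matrix $U$, and

$$S=U_{11}+U_{12}\Delta(I-U_{22}\Delta)^{-1}U_{21}.$$

So the junction with scattering matrix $U$, loaded by $\Delta$, has response $S$. The junction $U^\top$ has response $S^\top=S$.

**Step 3: Removing gyrators.** Take both junctions and pass to normalized sum and difference coordinates. Then reverse the signs of the difference waves entering the junction. With $U_\pm=(U\pm U^\top)/2$, its scattering matrix becomes

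$$\widehat U=\begin{bmatrix}U_+&-U_-\\U_-&-U_+\end{bmatrix},$$

which is symmetric and orthogonal. The loads become $\Delta\oplus(-\Delta)$, with impedances $D\oplus D^{-1}$. The response becomes $S\oplus(-S)$, with impedance $Z\oplus Z^{-1}$.

The junction equation $v-i=\widehat U(v+i)$ is equivalent to $\widehat Uv=v$ and $\widehat Ui=-i$. Its voltages and currents therefore range over orthogonally complementary real subspaces.

Leave the last $n$ external ports open. Every remaining port current $i$ is feasible, so the admissible component currents have the form $K_1^\top i+K_2^\top w$ with $w$ free. Orthogonality to the voltages gives (2). Finally, $\mathscr S_1(\theta')$ is closed under inversion. ∎

## Appendix B

Put $e^{\delta}=\cot(\theta'/2)$, so that $\delta\to0$ as $\theta'\to\pi/2$. We assume $\delta\le1$. For $\theta'$-admissible $T$, the Cayley transform gives

$$\|f(T)\|\le e^\delta\|f\|_\infty\qquad\text{for real }f\in H^\infty. \tag{7}$$

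Splitting each entry as $f_1+jf_2$ with $f_1,f_2$ real, we obtain

$$\|F(T)\|\le2en\|F\|_\infty \tag{8}$$

for every bounded analytic $n\times n$ function $F$.

**Lemma 1.** *Given $n$ and $\eta>0$, the following holds for $\theta'$ sufficiently close to $\pi/2$. If $T$ is $\theta'$-admissible and $Y$ is a real symmetric analytic $n\times n$ function on $\mathbb D$ with $\operatorname{Re}Y\ge0$ and $\|Y\|_\infty\le1$, then $\operatorname{Re}Y(T)\ge-\eta I$.*

*Proof.* Let $\eta_0=\eta/2$. The real symmetric matrices between $\eta_0I$ and $(1+\eta_0)I$ form a compact subset of the positive definite cone. They lie in the convex hull of finitely many positive definite matrices $A_1,\dots,A_m$, depending only on $n$ and $\eta$. Choosing convex coefficients as Borel functions of the matrix, write on the circle

$$\operatorname{Re}Y+\eta_0I=\sum_k\chi_kA_k,\qquad \chi_k\ge0,\qquad \sum_k\chi_k=1.$$

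Each $\chi_k$ is invariant under $\xi\mapsto\bar\xi$. Its Herglotz integral $g_k$ is therefore a real analytic function with boundary real part $\chi_k$, and

$$Y+\eta_0I=\sum_kg_kA_k.$$

The imaginary parts of the $g_k$ are uncontrolled, so we apply (7) only to their exponentials. For $v\in[-\varepsilon,\varepsilon]^m$, where $\varepsilon=\sqrt\delta$, let

$$f_v=\exp\Big(\tfrac12\sum_kv_kg_k\Big),\qquad G(v)=f_v(T)^*f_v(T).$$

Since $|f_v^{\pm1}|\le e^{\varepsilon/2}$,

$$e^{-\varepsilon-2\delta}I\le G(v)\le e^{\varepsilon+2\delta}I. \tag{9}$$

Moreover, $\partial_kG(v)=\operatorname{Re}(G(v)g_k(T))$.

Let $v^+$ and $v^-$ agree except that their $k$th coordinates are $\varepsilon$ and $-\varepsilon$. Then $f_{v^-}=e^{-\varepsilon g_k}f_{v^+}$ and $|e^{-\varepsilon g_k}|\le1$. Hence $G(v^-)\le e^{2\delta}G(v^+)$.

Let $\bar G$ be the mean of $G$ over the cube. Integrating $\partial_kG$ first in the $k$th coordinate gives

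$$\operatorname{Re}(\bar Gg_k(T))\ge-\frac{(e^{2\delta}-1)e^{\varepsilon+2\delta}}{2\varepsilon}I\ge-C\sqrt\delta\,I.$$

Tensor with $A_k$ and sum:

$$\operatorname{Re}\big[(I\otimes\bar G)(Y(T)+\eta_0I)\big]\ge-C(n,\eta)\sqrt\delta\,I.$$

By (9), $\|\bar G-I\|\le C\sqrt\delta$, and by (8), $\|Y(T)\|\le2en$. Thus $\operatorname{Re}Y(T)\ge-(\eta_0+C(n,\eta)\sqrt\delta)I$. ∎

The next lemma turns this absolute error into a relative one.

**Lemma 2.** *Given $n$, $0<\theta_2<\pi/2$, and $\eta>0$, the following holds for $\theta'$ sufficiently close to $\pi/2$. Let $T$ be $\theta'$-admissible. Let $z$ be a real analytic function on $\mathbb D$ with $\operatorname{Re}z>0$ and $|\arg z|\le\theta_2$. If $Y$ is a real symmetric analytic $n\times n$ function with $\operatorname{Re}Y\ge0$ and $\|Y\|\le|z|$ on $\mathbb D$, then*

$$\operatorname{Re}Y(T)\ge-\eta\,I\otimes\operatorname{Re}z(T).$$

*Proof.* Fix $b>1$ with $b\theta_2<\pi/2$, and take $\theta'\ge b\theta_2$. Constants $C$ depend only on $n$ and $\theta_2$. Put

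$$L=I\otimes(\log z)(T),\qquad A^\zeta=e^{\zeta L},\qquad F(\zeta)=e^{-\zeta L^*}e^{\zeta L}.$$

For $\zeta=\sigma+jt$ and $u=A^{-\sigma+jt}y$, we have $\langle F(\zeta)y,y\rangle=\langle A^{2\sigma}u,u\rangle$. Admissibility therefore gives $\operatorname{Re}F(\zeta)\ge0$ for $|\sigma|\le b/2$.

Since $F(0)=I$, the Herglotz and Harnack inequalities on the disc $|\zeta|<b/2$ bound $F$ uniformly near $1/2$ and give

$$\operatorname{Re}F(1/2)\ge\frac{b-1}{b+1}I. \tag{10}$$

Also $F(1/2+jt)=(A^{jt})^*F(1/2)A^{jt}$, and $\|A^{jt}\|\le Ce^{\pi|t|/2}$ by (8). Together with Cauchy's estimate for small $t$, this yields

$$\|F(1/2+jt)-F(1/2)\|\le C|t|e^{\pi|t|}. \tag{11}$$

*Localization.* Fix $x$, and let $y=A^{1/2}x$ and $x_t=A^{jt}x$. The operator $\Phi=(Y/z)(T)$ has norm at most $C$, and

$$\langle Y(T)x_t,x_t\rangle=\langle F(1/2+jt)\Phi y,y\rangle.$$

Let $\phi>0$ be such that $\phi^2$ is the centered Gaussian density of variance $\tau^2\le1$. Let $\psi(u)=(2\pi)^{-1/2}\int\phi(t)e^{jtu}dt$, which is a multiple of $e^{-\tau^2u^2}$. The Fourier transform of $\phi(t)x_t$ is $\hat x_\lambda=\psi(L-\lambda)x$. By Plancherel's theorem and (11),

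$$\Big|\int\langle Y(T)\hat x_\lambda,\hat x_\lambda\rangle\,d\lambda-\langle Y(T)x,x\rangle\Big|\le C\tau\|y\|^2. \tag{12}$$

*The local estimate.* Take $\theta'$ so that Lemma 1 holds with error $\varepsilon$. For $\mu>0$, the function $Y_\mu=\mu Y(I+\mu Y)^{-1}$ satisfies the hypotheses of that lemma. Furthermore,

$$Y=\mu^{-1}Y_\mu+\mu z^2\Psi,\qquad \Psi=(Y/z)^2(I+\mu Y)^{-1},\qquad\|\Psi\|_\infty\le1.$$

Choosing $\mu=\sqrt\varepsilon\,e^{-\lambda}$ gives, for every vector $u$,

$$\operatorname{Re}\langle Y(T)u,u\rangle\ge-C\sqrt\varepsilon\,\big(e^\lambda\|u\|^2+e^{-3\lambda}\|A^2u\|^2\big). \tag{13}$$

For $u=\hat x_\lambda$, the two terms in parentheses are $\|e^{m(L-\lambda)}\psi(L-\lambda)y\|^2$ with $m=-1/2$ and $m=3/2$. The function $e^{mu}\psi(u)$ is a constant multiple of a real translate of $\psi$. By Plancherel's theorem, each term thus has integral at most

$$C(\tau)\int\phi(t)^2\|A^{jt}y\|^2dt\le C'(\tau)\|y\|^2.$$

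Combining (12) and (13),

$$\operatorname{Re}\langle Y(T)x,x\rangle\ge-\big(C\tau+C''(\tau)\sqrt\varepsilon\big)\|y\|^2.$$

By (10), $\|y\|^2\le C\operatorname{Re}\langle Ax,x\rangle$. Choose first $\tau$ and then $\varepsilon$ small. ∎

## Appendix C

Let $\mathcal P$ be the cone of real positive definite $n\times n$ matrices, with Thompson's metric

$$d(P,P')=\min\{t\ge0:\ e^{-t}P\le P'\le e^tP\}.$$

This metric is geodesic, its closed balls are compact, and congruences act transitively by isometries.

Fix a maximal $1$-separated set $\{P_c\}$. Partition $\mathcal P$ into Borel *cells* $E_c$, with $E_c$ within distance $1$ of $P_c$. A ball of radius $2/3$ is covered by a fixed number of balls of radius $1/3$. Iteration shows that the number of points $P_c$ in a ball grows at most exponentially with its radius. Hence there is an $h=h(n)$ such that

$$\sup_P\sum_ce^{-h\,d(P,P_c)}<\infty. \tag{14}$$

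In this appendix and the next, constants $C$ depend only on $n$ and $\theta$.

We use two published results.

**(a) Weighted martingale inequality** [21]. Suppose a positive random variable $W$ satisfies

$$\mathbb E[W|\mathcal F_\tau]\,\mathbb E[W^{-1}|\mathcal F_\tau]\le K$$

for all stopping times $\tau$. If $X,\widetilde X$ are uniformly integrable martingales and $\widetilde X$ is differentially subordinate to $X$, then $\mathbb E[W\widetilde X_\infty^2]\le C(K)\,\mathbb E[WX_\infty^2]$.

**(b) Helson–Szegő theorem** [20]. Suppose $w$ is a bounded weight on the circle with $1/w$ integrable, and harmonic conjugation has norm at most $K$ on $L^2(w)$. Then some $z\in H^\infty$ satisfies $|z-w|\le\rho w$ almost everywhere, where $\rho=\rho(K)<1$.

The dependence on $K$ in (b) follows from the usual proof. The Riesz projection has norm bounded in terms of $K$. Hence $|\int fgw|\le\rho\|f\|_{L^2(w)}\|g\|_{L^2(w)}$ for analytic polynomials with $g(0)=0$. If $O$ is outer with $|O|=w$, factorization in $H^1$ and duality give $k\in H^\infty$ with $|w/O-k|\le\rho$. Take $z=kO$.

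**Lemma 3.** *There are $\theta_2<\pi/2$ and $C_2$, depending only on $n$ and $\theta$, with the following property. Let $Z\in\mathscr S_n(\theta)$ and $R=\operatorname{Re}Z$. Let $J$ be the finite set of indices $c$ for which $\{R\in E_c\}$ has positive measure on the circle. Then there are real functions $z_c\in H^\infty$, $c\in J$, such that almost everywhere on the circle*

$$|\arg z_c|\le\theta_2,\qquad \operatorname{Re}z_c\ge\mathbf 1_{\{R\in E_c\}},\qquad \sum_{c\in J}(\operatorname{Re}z_c)P_c\le C_2R. \tag{15}$$

*Proof.* Let $B_t$, $0\le t\le\infty$, be planar Brownian motion started at $0$ and stopped on the circle. Put $R_t=R(B_t)$. All martingales below are taken continuous.

**Step 1: A moment bound.** Fix $p>1$ with $p\theta<\pi/2$. We claim that for every stopping time $\tau$,

$$\mathbb E\big[e^{p\,d(R_\tau,R_\infty)}\,\big|\,\mathcal F_\tau\big]\le C. \tag{16}$$

By the strong Markov property and a congruence, it suffices to start at a point where $R=I$. The functions $f_\pm=\operatorname{tr}Z^{\pm1}$ have phases in $[-\theta,\theta]$, and their moduli at that point are at most $n\sec\theta$. Since $|f_\pm|^p\cos p\theta\le\operatorname{Re}f_\pm^p$, harmonicity gives $\mathbb E|f_\pm(B_\infty)|^p\le C$. By (1), $e^{d(I,R)}\le|f_+|+\sec^2\theta\,|f_-|$. This proves (16).

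Choose $a\in(0,1)$ with $pa-1\ge h(1-a)$, and put

$$w_c(t)=\mathbb P(R_\infty\in E_c\mid\mathcal F_t)^a,\qquad c\in J.$$

Then $\sum_cw_c(t)\ge1$. Writing $d_c=d(R_t,P_c)$, Hölder's inequality, (14), and (16) give

$$\sum_cw_c(t)e^{d_c}\le\Big(\sum_cw_c(t)^{1/a}e^{pd_c}\Big)^a\Big(\sum_ce^{-hd_c}\Big)^{1-a}\le C_0. \tag{17}$$

Integrating the weak maximal inequality for nonnegative martingales gives

$$\mathbb E\Big[\sup_{t\ge\tau}w_c(t)\,\Big|\,\mathcal F_\tau\Big]\le\frac{w_c(\tau)}{1-a}. \tag{18}$$

**Step 2: Stopping times.** Put $C_1=2C_0/(1-a)$ and $\tau_0=0$. For $t\ge\tau_k$, define

$$S_k(t)=\sum_ce^{d(R_{\tau_k},P_c)}\sup_{\tau_k\le t'\le t}w_c(t').$$

Let $\tau_{k+1}$ be the first time that $S_k$ reaches $C_1$, or $\infty$ if it never does. By (17) and (18), $\mathbb P(\tau_{k+1}<\infty\mid\mathcal F_{\tau_k})\le1/2$.

On $[\tau_k,\tau_{k+1}]$ we have $S_k\le C_1$. The triangle and Cauchy–Schwarz inequalities then give

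$$e^{d(R_{\tau_k},R_t)/2}\le\sum_cw_c(t)e^{[d(R_{\tau_k},P_c)+d(P_c,R_t)]/2}\le\sqrt{C_0C_1}. \tag{19}$$

Let $\kappa_t$ count the finite $\tau_k\le t$ with $k\ge1$. For every stopping time $\tau$ and integer $m\ge0$,

$$\mathbb P(\kappa_\infty-\kappa_\tau>m\mid\mathcal F_\tau)\le2^{-m}.$$

Define a pseudometric on the time axis by

$$\Lambda(t,t')=d(R_t,R_{t'})+\beta|\kappa_t-\kappa_{t'}|.$$

For a sufficiently small $\beta=\beta(p)>0$, Hölder's inequality and (16) give

$$\mathbb E[e^{\Lambda(\tau,\infty)}\mid\mathcal F_\tau]\le C. \tag{20}$$

**Step 3: The weights.** Set

$$V_c(t)=\sup_{t'\le t}w_c(t')e^{-\Lambda(t',t)},\qquad W_c=V_c(\infty).$$

These are positive because $w_c(0)>0$. Also $\mathbf 1_{\{R_\infty\in E_c\}}\le W_c\le1$.

Bound the supremum defining $W_c$ by the sum of the suprema over the stopping intervals. Using (19) and $P_c\le e^{d(R_{\tau_k},P_c)}R_{\tau_k}$, we obtain

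$$\sum_cW_cP_c\le C\sum_{k=0}^{\kappa_\infty}e^{-\beta(\kappa_\infty-k)}e^{-d(R_{\tau_k},R_\infty)}R_{\tau_k}\le CR_\infty. \tag{21}$$

The triangle inequality also gives

$$V_c(\tau)e^{-\Lambda(\tau,\infty)}\le W_c\le V_c(\tau)e^{\Lambda(\tau,\infty)}+\sup_{t\ge\tau}w_c(t).$$

Since $w_c(\tau)\le V_c(\tau)$, estimates (18) and (20) imply

$$\mathbb E[W_c|\mathcal F_\tau]\le CV_c(\tau),\qquad\mathbb E[W_c^{-1}|\mathcal F_\tau]\le C/V_c(\tau).$$

**Step 4: Return to the circle.** Let $u$ be a real harmonic polynomial and $\tilde u$ its conjugate with $\tilde u(0)=0$. Their gradients have equal length, so $\tilde u(B_t)$ is differentially subordinate to $u(B_t)$. By (a), conjugation has norm at most $C$ for the weight

$$\bar W_c(\xi)=\mathbb E[W_c\mid B_\infty=\xi].$$

This weight is bounded, and its reciprocal is integrable by Jensen's inequality. It dominates $\mathbf 1_{\{R\in E_c\}}$, and (21) gives $\sum_c\bar W_cP_c\le CR$.

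Apply (b) and divide the resulting function by $1-\rho$. This gives (15) with $\theta_2=\arcsin\rho$. Finally, replace $z_c(\xi)$ by $(z_c(\xi)+\overline{z_c(\bar\xi)})/2$. Since $R(\bar\xi)=R(\xi)$, this preserves (15). ∎

## Appendix D

For a complex symmetric $X$ with $\operatorname{Re}X>0$, define

$$\gamma_X(V)=\det(2\pi X)^{-k/2}\exp\big(-\tfrac12\operatorname{tr}V^\top X^{-1}V\big),\qquad V\in\mathbb R^{n\times k},$$

using the analytic branch that is positive for real $X$. The Gaussian covariance formula extends by analytic continuation to

$$X=\frac1k\int\gamma_X(V)VV^\top dV. \tag{22}$$

*Proof of Proposition IV.1.* Choose $\theta_1>\theta$ with $(n+1)\theta_1\le\theta'$, and $c>0$ with $X=Z-cI\in\mathscr S_n(\theta_1)$. Take $k=1$ in (22) and integrate radially:

$$X=n\int_{S^{n-1}}(\det X)^{-1/2}(u^\top X^{-1}u)^{-(n+2)/2}\,uu^\top d\sigma(u),$$

where $\sigma$ is normalized surface measure. Each scalar coefficient is a real analytic function of $\xi$ with phase at most $(n+1)\theta_1$ in absolute value. Hence $\operatorname{Re}X(T)\ge0$ for every $\theta'$-admissible $T$, and Proposition IV.2 applies. ∎

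For larger phases we need a slowly varying partition of unity.

**Lemma 4.** *For each $\varepsilon>0$ there are $r<\infty$ and nonnegative functions $\chi_\nu$ on $\mathcal P$, indexed by the cells, such that*

$$\sum_\nu\chi_\nu=1,\qquad \sum_\nu|\chi_\nu(P)-\chi_\nu(P')|\le\varepsilon(1+d(P,P')),$$

*and $\chi_\nu(P)=0$ whenever $d(P,P_\nu)>r$.*

*Proof.* The map $g\mapsto gg^\top$ identifies $\mathcal P$ with the group of lower triangular matrices with positive diagonal. This group is solvable, hence amenable. Reiter's condition [22] provides a compactly supported probability density $m$, for left Haar measure, such that $\|m(g^{-1}\cdot)-m\|_1\le\varepsilon$ on the compact set $d(I,gg^\top)\le1$. Put

$$\chi_\nu(gg^\top)=\int_{\{v:\ vv^\top\in E_\nu\}}m(g^{-1}v)\,dv.$$

The sum of differences is at most $\varepsilon$ when $d(P,P')\le1$. Subdividing a geodesic gives the general estimate. The support property follows from the compact support of $m$. ∎

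*Proof of Theorem IV.1.* It suffices to prove the following for each $\theta$: there is a $\theta'<\pi/2$ such that

$$\operatorname{Re}Z(T)\ge0\quad\text{for all }Z\in\mathscr S_n(\theta)\text{ and all }\theta'\text{-admissible }T. \tag{23}$$

Indeed, we may apply (23) at a fixed larger angle to $Z-cI$, with $c>0$ small, and then use Proposition IV.2.

Write $\|X\|_P=\|P^{-1/2}XP^{-1/2}\|$ and $d_{bc}=d(P_b,P_c)$. Put $N=h+2$.

**Step 1: Reserving a margin.** Take $R$, $J$, and $z_b$ from Lemma 3. Let

$$Z_1=Z-\varepsilon_0\sum_{b\in J}z_bP_b,\qquad \varepsilon_0=\frac1{2C_2(1+\tan\theta_2)}.$$

By (15) and the Poisson formula, throughout $\mathbb D$,

$$R/2\le\operatorname{Re}Z_1\le R,\qquad \pm\operatorname{Im}Z_1\le(2\tan\theta+1)\operatorname{Re}Z_1. \tag{24}$$

**Step 2: An analytic decomposition.** Fix $k>n+2N$ and define the real symmetric analytic functions

$$X_c(\xi)=\frac1k\int_{\{VV^\top\in E_c\}}\gamma_{Z_1(\xi)}(V)VV^\top dV.$$

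By (1) and (24), $|\gamma_{Z_1}|\le C\gamma_{KR}$ for some $K=K(\theta)$.

Under the probability density $\gamma_{KR}$, the variable $d(R,VV^\top)$ has the law of $d(I,KGG^\top)$, where $G$ is a standard Gaussian $n\times k$ matrix. The diagonal entries of $(GG^\top)^{-1}$ are reciprocals of chi-square variables with $k-n+1>2N$ degrees of freedom. Hence $\mathbb E\,e^{Nd(I,KGG^\top)}<\infty$. Markov's inequality gives

$$\|X_c(\xi)\|_{P_c}\le Ce^{-Nd(R(\xi),P_c)}.$$

By (14) and (22), $\sum_cX_c=Z_1$, with absolute and uniform convergence. At almost every boundary point where $R\in E_b$,

$$\|X_c\|_{P_c}\le C_3e^{-Nd_{bc}}. \tag{25}$$

**Step 3: Making the pieces passive.** Take $\chi_\nu$ from Lemma 4, with $\varepsilon$ to be chosen. Define

$$M_{\nu b}=C_3\sum_c|\chi_\nu(P_c)-\chi_\nu(P_b)|\,e^{-Nd_{bc}}P_c,$$

$$Y_\nu=\sum_c\chi_\nu(P_c)X_c+\sum_{b\in J}z_bM_{\nu b}.$$

Since $P_c\le e^{d_{bc}}P_b$, Lemma 4 and (14) give

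$$\sum_\nu M_{\nu b}\le C\varepsilon P_b. \tag{26}$$

At a boundary point where $R\in E_b$, write

$$\sum_c\chi_\nu(P_c)X_c=\chi_\nu(P_b)Z_1+\sum_c(\chi_\nu(P_c)-\chi_\nu(P_b))X_c.$$

By (24) and (25), its real part is at least $-M_{\nu b}$. Since $\operatorname{Re}z_b\ge1$ there, $\operatorname{Re}Y_\nu\ge0$.

**Step 4: Dominating each piece by one scalar function.** Let $C_\varepsilon$ denote constants depending only on $n,\theta,\varepsilon$. Put

$$\hat z_\nu=\sum_{b\in J}e^{-Nd_{b\nu}}z_b,$$

so that $|\arg\hat z_\nu|\le\theta_2$. We have

$$M_{\nu b}\le C_\varepsilon e^{-Nd_{b\nu}}P_\nu.$$

For $d_{b\nu}\le r$, this follows from $M_{\nu b}\le CP_b$. For $d_{b\nu}>r$, only indices $c$ with $d_{c\nu}\le r$ contribute to $M_{\nu b}$, and the triangle inequality applies.

The same support property and (25) bound the first sum in $Y_\nu$. Using (15), we obtain

$$\|Y_\nu\|_{P_\nu}\le C_\varepsilon\operatorname{Re}\hat z_\nu$$

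almost everywhere on the circle. This inequality and $\operatorname{Re}Y_\nu\ge0$ extend to $\mathbb D$ by the Poisson formula.

**Step 5: Summation.** Let $\eta>0$, take $\theta'\ge\theta_2$ from Lemma 2, and let $T$ be $\theta'$-admissible. Applying that lemma to $P_\nu^{-1/2}Y_\nu P_\nu^{-1/2}/C_\varepsilon$ gives

$$\operatorname{Re}Y_\nu(T)\ge-\eta C_\varepsilon P_\nu\otimes\operatorname{Re}\hat z_\nu(T).$$

Sum over $\nu$. By (14), $\sum_\nu e^{-Nd_{b\nu}}P_\nu\le CP_b$. Together with (26) and $\operatorname{Re}z_b(T)\ge0$, this yields

$$\operatorname{Re}Z_1(T)\ge-C(\varepsilon+\eta C_\varepsilon)\sum_{b\in J}P_b\otimes\operatorname{Re}z_b(T).$$

Choose first $\varepsilon$ and then $\eta$ so that $C(\varepsilon+\eta C_\varepsilon)\le\varepsilon_0$. The definition of $Z_1$ now gives (23). All choices, and hence $\theta'$, depend only on $n$ and $\theta$. ∎

## Appendix E

*Proof of Theorem V.1.* Here constants $C$ are absolute, and $\|\cdot\|_2$ is the norm of $H^2$.

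**Step 1: The network.** There are real symmetric $n\times n$ matrices $\Gamma_1,\dots,\Gamma_n$ with

$$\operatorname{tr}\Gamma_m^2=n,\qquad \Big\|\sum_m\alpha_m\Gamma_m\Big\|\le17|\alpha|\quad(\alpha\in\mathbb C^n). \tag{27}$$

To see this, choose their entries on and above the diagonal independently and uniformly from $\{\pm n^{-1/2}\}$. For fixed real unit vectors $\alpha,x,y$, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_m\alpha_mx^\top\Gamma_my\Big|>6\Big)\le2e^{-9n}.$$

The unit sphere has a $1/6$-net of size at most $13^n$, and $2\cdot13^{3n}e^{-9n}<1$. Thus some choice makes the trilinear form at most $6$ in modulus on the nets, hence at most $12$ on the spheres. Splitting $\alpha$ into real and imaginary parts proves (27).

Set

$$Z(\xi)=I+\frac{\sin\theta}{17\sqrt n}\sum_{m=1}^n\xi^{2^m}\Gamma_m.$$

Then $\|Z-I\|_\infty\le\sin\theta$, so $Z\in\mathscr S_n(\theta)$. With $\widehat Z(l)$ denoting Taylor coefficients,

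$$\operatorname{tr}Z(0)=n,\qquad\sum_m\operatorname{tr}\big(\Gamma_m\widehat Z(2^m)\big)=\frac{n^{3/2}\sin\theta}{17}. \tag{28}$$

We will show that every $n$-port connection $X$ of one-ports in $\mathscr S_1(\theta')$ satisfies

$$\sum_m\big|\operatorname{tr}\big(\Gamma_m\widehat X(2^m)\big)\big|\le C\tan\theta'\,\operatorname{tr}X(0). \tag{29}$$

This inequality passes to locally uniform limits. Together with (28), it proves the theorem.

**Step 2: Consequences of Tellegen's identity.** Let $z_k$ be the one-ports and $h_k$ the rows of $H$ in the identity (3) for $X$. Put $a_k=z_k^{1/2}h_k$ and $b_k=\log z_k$. Taking $\zeta=\bar\xi$ in (3) and averaging the trace over the circle gives

$$\sum_k\|a_k\|_2^2\le\frac{\operatorname{tr}X(0)}{\cos\theta'}. \tag{30}$$

By (3) and symmetry, $X(\xi)-X(\zeta)=H(\zeta)^\top(D(\xi)-D(\zeta))H(\xi)$. Therefore

$$X'=\sum_kb_k'\,a_k^\top a_k.$$

Let $\Omega_m$ be the annulus $2^{-m-1}<1-|\xi|\le2^{-m}$. There $|\xi|^{2^m}\ge1/4$. Cauchy's coefficient estimate for $X'$, integrated over the radii of $\Omega_m$, gives

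$$\big|\operatorname{tr}\big(\Gamma_m\widehat X(2^m)\big)\big|\le C\sum_k\int_{\Omega_m}|b_k'|\,|a_k\Gamma_ma_k^\top|\,dA, \tag{31}$$

where $dA$ is area measure.

**Step 3: The contribution of one component.** Drop the index $k$ and put $u_m=a\Gamma_ma^\top$. By (27), $\sum_m|u_m|^2\le17^2|a|^4$.

For $\varepsilon>0$, let $g$ be outer with $|g|^2=|a|^2+\varepsilon$ on the circle. The circular means of $|u_m/g|^2$ increase with the radius, so

$$\sum_m\int_{\Omega_m}\frac{|u_m/g|^2}{1-|\xi|}\,dA\le C\sum_m\|u_m/g\|_2^2\le C\|a\|_2^2. \tag{32}$$

Next, $f=e^{jb/\theta'}$ satisfies $e^{-1}\le|f|\le e$ and

$$\frac{jb'g}{\theta'}=\frac{(fg)'}f-g'.$$

Expansion in power series shows that $\int_{\mathbb D}|v'|^2(1-|\xi|)\,dA\le\pi\|v\|_2^2$ for $v\in H^2$. Applying this to $fg$ and $g$ gives

$$\int_{\mathbb D}|b'g|^2(1-|\xi|)\,dA\le C\theta'^2\|g\|_2^2. \tag{33}$$

Apply the Cauchy–Schwarz inequality with (32) and (33), and let $\varepsilon\to0$:

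$$\sum_m\int_{\Omega_m}|b'||u_m|\,dA\le C\theta'\|a\|_2^2.$$

Sum over the components and use (30) and (31). Since $\theta'\le(\pi/2)\sin\theta'$, this proves (29). ∎
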